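# Limits of boundary constraints for the Point Packing in a Square problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

To spread $n$ points in the unit square with the largest minimum distance $m^*$, Costa [Discrete Applied Mathematics **161**:2901–2909, 2013] fixes $k(n)\approx 1/(2m^*)$ of them on each of two opposite sides. We show that rearranging points near the boundary cannot guarantee a factor better than $1/2$. For infinitely many $n$ we construct a feasible solution with distance $m\ge(1-O(n^{-1/2}))m^*$ such that no relocation of the points within $n^{1/27}m$ of the boundary, keeping all distances at least $m$, puts more than $(1+o(1))k(n)$ points on any side. These solutions are not claimed to be optimal. For optimal solutions, we show that the corresponding bound is attained exactly on one side of certain convex pentagons. Finally, we show that Costa's formulation excludes the known optimal packing of 18 points.

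*Keywords:* point packing in a square, valid constraints, exchange arguments, buckling

## 1. Introduction

Packing equal circles in a square is a long-studied problem of discrete geometry and a standard test for global optimization methods [1]. It is usually stated in terms of the centers:

> **Point Packing in a Square (PPS).** For a given $n\ge2$, find $n$ points of $U=[0,1]^2$ whose smallest mutual distance is as large as possible.

We call a set *$m$-separated* if its mutual distances are at least $m$. The optimal distance $m^*$ satisfies [1]

$$m^*\le U_n=\frac1{n-1}+\sqrt{\frac1{(n-1)^2}+\frac2{\sqrt3\,(n-1)}}. \tag{1}$$

Locatelli and Raber [2] showed that some optimal solution leaves no segment of length $2m^*$ of a side empty. Starting from their results, Costa [3, Theorem 1] fixes

$$k(n)=2+\max\left\{0,\left\lfloor\frac1{2U_n}-\frac{\sqrt2}2\right\rfloor\right\} \tag{2}$$

points on each of the left and right sides, and adds linear constraints on their positions.

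A side has room for about $2k(n)$ points, and a hexagonal pattern with distance $m$ has roughly $1/(\sqrt3\,m)$ points even on its two sparser sides. One may therefore hope to raise $k(n)$ by exchanges that involve more points. We make this precise as follows:

> A *rearrangement of depth $R$* of an $m$-separated set $X\subset U$ is an $m$-separated set $Y\subset U$, with $|Y|\ge|X|$, which contains every point of $X$ at distance more than $Rm$ from the boundary of $U$.

Depth 1 suffices to put $\lfloor1/(2m)\rfloor+1$ points on a chosen side (Lemma 1). Our main result is that depth $n^{1/27}$ guarantees asymptotically no more, on any of the four sides, even for nearly optimal sets (Theorem 1). This limits the method, and does not determine the number of boundary points in optimal solutions of PPS.

Lemma 1 holds in every convex polygon, for a side with no obtuse adjacent angle. In that generality it is exactly tight for optimal solutions (Theorem 2). We also show that the position constraints of [3] exclude the optimal packing for $n=18$ (Proposition 1).

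Later studies of packing formulations, such as [4, 5], deal with relaxations and with the handling of distance constraints. We know of no published result on the sharpness of (2). In a very thin rectangle, a single zigzag row has only half of its points on each long side. The difficulty is to force such a row when many layers next to it are free to move.

We borrow three ideas. Lattice blocks that slide along oblique lines appear in Molnár's packings of a strip [6, 7]. Our area count is in the spirit of Folkman and Graham [8]. Linearizing the distance constraints is standard in the rigidity theory of packings [9].

## 2. Number of points on a side

We begin with the bound that depth 1 provides. We then construct the packing of Theorem 1 and analyze its rearrangements in three lemmas. The pentagons are treated last. Throughout, we write

$$h=\frac{\sqrt3}2,\qquad u=\left(\tfrac12,h\right),\qquad u'=\left(-\tfrac12,h\right),\qquad z(i,j)=\left(i+\tfrac j2,\ jh\right).$$

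The points $z(i,j)$, with $i,j\in\mathbb Z$, form the triangular lattice. We call $(i,j)$ a *site* of row $j$. The following result is classical.

**Property 1 (Oler [10], Groemer [11]).** *A finite 1-separated set whose convex hull has area $A$ and perimeter $P$ has at most $\frac2{\sqrt3}A+\frac P2+1$ points. If $A>0$ and equality holds, the set is the vertex set of a triangulation of its hull by unit equilateral triangles.*

### 2.1. Exchanges of depth one

The first lemma is essentially the property of Locatelli and Raber quoted above. We give a proof because we need to know which points are moved.

**Lemma 1.** *Let $e$ be a side of a convex polygon $K$ whose two adjacent angles are at most $\pi/2$, and let $X\subset K$ be $m$-separated. There is an $m$-separated set $Y\subset K$, with $|Y|\ge|X|$, which contains all points of $X$ at distance at least $m$ from $e$ and has at least $\lfloor|e|/(2m)\rfloor+1$ points on $e$.*

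*Proof.* Let $m=1$ and place $e$ on the $x$-axis, below $K$. By the angle condition, $K$ projects onto $e$. Among the sets $Y$ satisfying the other requirements, take one with the most points on $e$.

Say that $q\in Y$ *blocks* $t\in e$ if $|q-t|<1$. It suffices to prove that every point of $e$ is blocked by a point of $Y\cap e$, for then $2|Y\cap e|>|e|$.

Suppose this fails at $t_0$. Some point blocks $t_0$, since otherwise we could add $t_0$ to $Y$. Let $q\notin e$ be a lowest such point, and let $f$ be its projection on $e$. By symmetry, assume that $f$ is not to the left of $t_0$. The point $q$ blocks all of $[t_0,f]$. We shall find a point of this segment blocked by $q$ alone. Moving $q$ there contradicts the choice of $Y$.

If no point lower than $q$ blocks any point of $[t_0,f]$, we take $f$. Indeed, any other $q'\in Y$ which is at least as high as $q$ has $|q'-f|\ge|q'-q|\ge1$.

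Otherwise, let $t$ be the infimum of the points of $[t_0,f]$ blocked by a point lower than $q$. No point lower than $q$ blocks $t$ itself, and one such point $r$ lies to the right of $t$ with $|r-t|=1$. Put the origin at $t$ and write $q=(x,y)$, where $x\ge0$. Suppose that another point $q'=(x',y')$ blocks $t$, so that $y'\ge y$.

If $x'\ge x$, then $|q-q'|\le|q'|<1$, which is impossible. So $x'<x$. Set $w=\sqrt{1-y^2}$ and $w'=\sqrt{1-y'^2}\le w$. From $|q-r|\ge1$ we get $|x-x_r|\ge w$. Since $x<w$ and $0\le x_r\le1$, this gives $x\le1-w$. Also $x'>-w'$. Hence

$$|q-q'|^2<(1-w+w')^2+(y'-y)^2=1+2\big[(1-w)(1+w')-yy'\big]\le1,$$

because $(1-w)(1+w')\le1-w^2=y^2\le yy'$. This is again impossible. □

If $X$ is an optimal $n$-point solution in $K$, we can delete surplus points from $Y$, starting with those off $e$. Since $m^*\ge|e|/(n-1)$, this leaves an optimal solution with at least $\lfloor|e|/(2m^*)\rfloor+1$ points on $e$.

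### 2.2. A packing with buckled boundary rows

We work with distance 1 in a large square, and rescale at the end. Let $p$ be a large even integer. All constants implied by $O(\cdot)$ in Sections 2.2 and 2.3 are absolute. Set

$$\Lambda=p^2,\qquad \varepsilon=p^{-12},\qquad \zeta=\Big(1-\frac1p\Big)\varepsilon,\qquad \eta=(\Lambda-p)\Big(1-\sqrt{1-\zeta^2}\Big).$$

Then

$$2\eta\ge(\Lambda-p)\zeta^2\ge(\Lambda-3p)\varepsilon^2,\qquad \eta\le p^2\varepsilon^2\le\varepsilon/p. \tag{3}$$

For $0\le i<\Lambda$ and $0\le j\le p$, define the displacement $d_0(i,j)$ by the following table.

| Piece | Sites | $d_0(i,j)$ |
|---|---|---|
| $\mathsf P$ | $i+j\le p$ | $(0,\ 0)$ |
| $\mathsf A$ | $j\ge1,\ p<i+j\le\Lambda/2$ | $(0,\ \varepsilon)$ |
| $\mathsf V$ | $i\le\Lambda/2<i+j$ | $(-\eta/2,\ (p+1)\varepsilon)$ |
| $\mathsf B$ | $j\ge1,\ i>\Lambda/2$ | $(-\eta,\ \varepsilon)$ |
| $\mathsf C$ | $j=0,\ i>p$ | $\big(-\frac{i-p}{\Lambda-p}\eta,\ \zeta\cdot(i\bmod2)\big)$ |

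Extend it to all $i$ by $d_0(i+\Lambda,j)=d_0(i,j)-(\eta,0)$.

Every row is thus shortened by $\eta$ per period. Rows $1,\dots,p$ achieve this at the edges of the raised triangle $\mathsf V$, whose tip lies in row 1. Row 0 has headroom only of order $\varepsilon$, and it zigzags along almost the whole period. The triangles $\mathsf P$ hold the ends of the zigzag in place.

Let $M=p^{11}$, $S=M(\Lambda-\eta)+6p$ and $Q=[0,S]^2$, so that $S\sim p^{13}$. The *bottom strip* consists of the points

$$(3p,0)+z(i,j)+d_0(i,j),\qquad 0\le i\le M\Lambda,\quad 0\le j\le p.$$

We call its row $p$ the *frame*. The set $X$ is built in three steps:

1. Take the bottom strip and its three images under the rotations of $Q$.
2. Add all lattice points of $Q$ at distance at least $ph+2$ from the boundary.
3. Add further points of $Q$, keeping distances at least 1, for as long as possible.

After the last step $X$ is *saturated*: every point of $Q$ is at distance less than 1 from $X$.

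**Lemma 2.** *The set $X$ is 1-separated, and $|X|=\frac2{\sqrt3}S^2+O(S)$.*

*Proof.* Only pairs in the same strip need checking. Along a lattice edge $d_0$ changes by $O(p\varepsilon)$, so it suffices to consider neighboring sites.

The pieces $\mathsf P,\mathsf A,\mathsf V,\mathsf B$ move rigidly, and consecutive points of row 0 are at distance exactly 1. In the other rows, horizontal neighbors in different pieces either have a purely vertical relative displacement, or have squared distance $(1-\eta/2)^2+p^2\varepsilon^2$. The latter is at least 1 by (3).

An upward lattice edge between different pieces goes from $\mathsf P$ to $\mathsf A$ or $\mathsf B$, from $\mathsf A$ or $\mathsf B$ to $\mathsf V$, or from $\mathsf C$ to one of $\mathsf A,\mathsf V,\mathsf B$. Relative to the lower end, the upper end rises by at least $\varepsilon/p$ and moves horizontally by at most $\eta\le\varepsilon/p$. So the edge gets longer.

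The strips contain $4pS+O(S)$ points, and the second step adds $\frac2{\sqrt3}(S-2ph)^2+O(S)$ points. These sum to $\frac2{\sqrt3}S^2+O(S)$. Property 1 gives the matching upper bound. □

### 2.3. Rearrangements of this packing

Let $H=(p-\frac12)h$, and let $Z$ be the set of points of $X$ at distance more than $H$ from the boundary of $Q$. It contains the four frames. Fix a 1-separated set $Y\subset Q$ with

$$Z\subset Y,\qquad |Y|\ge|X|. \tag{4}$$

We want an upper bound on the number of points of $Y$ on a side, so we may assume that $Y$ is saturated. We describe the argument for the bottom side.

List from left to right the points of $Y$ whose Voronoi cells meet this side in a segment of positive length. Their abscissae increase and their heights are less than 1. We call the polygonal line through them the *chain*. It passes through every point of $Y$ on the side.

Each edge of the chain is a chord of a circle of radius less than 1, centered on the side, with no point of $Y$ inside. Different edges come from different circles. Hence some Delaunay triangulation of $Y$ contains the chain, and we fix one. It also contains the segments joining consecutive frame points, because these are shorter than $\sqrt2$.

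We use two kinds of *tiles*:

- the Delaunay triangles between the chain and the frame;
- the trapezoids with vertical sides between an edge of the chain and the line $y=-h/2$.

We keep only the tiles meeting the band $5p\le x\le S-5p$. The *excess* of a tile is its area minus $h/2$.

**Lemma 3.** *Every tile has nonnegative excess, and the total excess is $O(p^2)$.*

*Proof.* Consider a triangular tile with circumcenter $c$, and a point $t$ in its interior, within distance 1 of the band. Let $t_0$ be the point of the chain vertically below $t$. Let $c_0$ be the center of the circle associated with a chain edge through $t_0$.

The power with respect to the circumcircle, minus the power with respect to the second circle, is an affine function with gradient $2(c_0-c)$. Both circles are empty, so this function is nonnegative at $t_0$ and nonpositive at $t$. Therefore $c$ is not below the side.

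If the circumradius were at least 1, the circumdisc would contain an open unit disc centered on the segment $[c,t]$, within distance 1 of $t$. This center lies in $Q$, contradicting saturation. So the circumradius is less than 1, and all angles of the tile exceed $\pi/6$. If $\gamma$ is its largest angle and $\ell_1,\ell_2\ge1$ are the adjacent sides, its area is

$$\tfrac12\ell_1\ell_2\sin\gamma\ge h/2,\qquad \pi/3\le\gamma<2\pi/3. \tag{5}$$

Now consider a trapezoid whose chain edge has length $\ell\ge1$, inclination $\beta\ge0$, and lower end at height $y_0$. This edge subtends more than $\pi/3$ in the upper half of its circle, so $\beta<\pi/3$. The area is

$$\ell\cos\beta\Big(\frac h2+y_0+\frac{\ell\sin\beta}2\Big)\ge\ell\,g(\beta)+\frac{y_0}2,\qquad g(\beta)=\frac h2\cos\beta+\frac14\sin2\beta. \tag{6}$$

The function $g$ is strictly concave on $[0,\pi/3]$ and equals $h/2$ at both ends. Thus all excesses are nonnegative.

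Let $T$ be the number of tiles, $E$ their total excess, and $N$ the number of points of $Y$ in $W=[5p,S-5p]\times[0,H]$. The angles of a tile at points of $Y$ sum to $\pi$. Each point counted by $N$ receives a total angle $2\pi$. The band contains at least $S-O(p)$ frame points. They receive $\pi$ each, up to a total error $O(1)$, because the turning angles of the frame telescope. Hence

$$T\ge2N+S-O(p).$$

Tiles have width less than 2, and the frame has height at most $ph+(p+1)\varepsilon$. Since $p\varepsilon S=O(p^2)$, the total area $Th/2+E$ is at most $(p+\frac12)hS+O(p^2)$. It follows that

$$E\le h(pS-N)+O(p^2). \tag{7}$$

Since $X$ is saturated, each point of $Y\setminus Z$ is at distance less than 1 from a point of $X\setminus Z$. It is therefore at distance less than $H+1$ from the boundary. In the band, a point with height between $H$ and $H+1$ is at distance less than 1 from a frame point. So, apart from $O(p^2)$ points near the corners, $Y\setminus Z$ lies in $W$ and its three rotated copies.

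By (4), $|Y\setminus Z|\ge|X\setminus Z|\ge4pS-O(p^2)$. Summing (7) over the four sides shows that the four total excesses have sum $O(p^2)$. Each is nonnegative, so each is $O(p^2)$. □

Divide the segment $[3p,S-3p]$ of the bottom side into $M$ *cells* of length $\Lambda-\eta$, one for each period. A cell is *good* if the abscissae within $10p$ of it lie in $[5p,S-5p]$, and every tile meeting these abscissae has excess at most $p^{-8}$. By Lemma 3, only $O(p^{10})$ tiles have a larger excess. Therefore

$$\text{all but }O(M/p)\text{ cells are good.} \tag{8}$$

Fix a good cell. Move the origin to its left end and shift the indices by a multiple of $\Lambda$, so that the frame points are $z(i,p)+d_0(i,p)$.

**Lemma 4.** *There are points $q(i,j)\in Y$, for $-p\le i\le\Lambda+p$ and $0\le j\le p$, such that:*

*(a) the points $q(i,0)$ are consecutive vertices of the chain;*

*(b) $q(i,p)=z(i,p)+d_0(i,p)$;*

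*(c) for neighboring sites, the segment joining the two points makes an angle $O(p^{-7})$ with the corresponding lattice edge.*

*Proof.* Consider the tiles within horizontal distance $9p$ of the cell. By (5), each triangle is within $O(p^{-8})$ of a triangle with sides $1,1,1$ or $1,1,\sqrt3$. By (6), each chain edge has $\ell=1+O(p^{-8})$ and $y_0=O(p^{-8})$, and $\beta$ is within $O(p^{-8})$ of $0$ or $\pi/3$. The same holds for the adjacent tiles.

A triangle of the second shape would share its long side with another triangle of that shape. The two angles opposite this side would sum to more than $\pi$, which is impossible in a Delaunay triangulation.

Suppose a chain edge has $\beta$ close to $\pi/3$. By symmetry, say it rises from a point $r$ near the side to a point near $r+u$. The next chain edge also has an end near the side, so it descends to a point near $r+(1,0)$. But the empty circle of the first edge has its center near $r+(1,0)$ and radius close to 1. This is a contradiction.

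Thus all these triangles are nearly equilateral, and the chain has heights and inclinations $O(p^{-8})$. Take its vertices as row 0. Given row $j<p$, take as row $j+1$ the third vertices of the triangles standing on its edges.

At a vertex of row $j$, the angle left between two such triangles is close to $\pi/3$, so exactly one triangle fills it. Consecutive points of the new row are therefore joined by edges. Each step adds $O(p^{-8})$ to the error in the directions, which proves (c).

Row $j$ has heights $jh+O(p^{-6})$. It lies below the frame for $j<p$, so the construction continues up to row $p$. Each point of row $p$ is at distance less than 1 from a frame point, and hence equals it. Numbering the points accordingly gives (b). □

**Lemma 5.** *A good cell contains at most $\Lambda/2+O(p)$ points of $Y$.*

*Proof.* Write $d(i,j)=q(i,j)-z(i,j)=(d_x,d_y)$, and set $a=u\cdot d$ and $b=u'\cdot d$. Then

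$$d_x=a-b,\qquad d_y=(a+b)/\sqrt3.$$

Consider a lattice edge in the unit direction $v$, and let $\theta$ be the angle in Lemma 4(c). The two points are at distance at least 1, so

$$v\cdot d\ \text{ decreases by at most }1-\cos\theta\le\theta^2/2\text{ along the edge.} \tag{9}$$

Over $O(p)$ consecutive edges, the total decrease is $O(p^{-13})=O(\varepsilon/p)$.

*Heights in row 0.* The lattice lines from $(i,0)$ in the directions $u$ and $u'$ end at $(i,p)$ and $(i-p,p)$. Call $i$ *exceptional* if one of these ends belongs to $\mathsf V$, that is, if $\Lambda/2-p<i\le\Lambda/2+p$.

At frame points outside $\mathsf V$, both $a$ and $b$ are at most $h\varepsilon+\eta$. If $0\le i\le\Lambda+p$ is not exceptional, (3) and (9) give $a,b\le h\varepsilon+O(\varepsilon/p)$ at $(i,0)$. Also $a+b\ge0$, since the point lies in $Q$. Consequently

$$|d(i,0)|=O(\varepsilon),\qquad 0\le d_y(i,0)\le\big(1+O(1/p)\big)\varepsilon. \tag{10}$$

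Now let $i$ be exceptional. Applying (9) along row 0, between the nearest nonexceptional sites on either side, gives $a-b=d_x(i,0)=O(\varepsilon)$. The frame meets $\mathsf V$ in exactly $p$ consecutive sites, so one of $(i,p)$ and $(i-p,p)$ is outside $\mathsf V$. Hence one of $a,b$ is at most $O(\varepsilon)$, and then so is the other. This gives

$$0\le d_y(i,0)=O(\varepsilon). \tag{11}$$

*Length of row 0.* Consider the lattice segments from $(p,0)$ to $(0,p)$ and from $(\Lambda,0)$ to $(\Lambda,p)$. Through each of their sites, both oblique lattice lines run from a nonexceptional site of row 0 to a frame site outside $\mathsf V$. By (9) and (10), we have $|a|,|b|=O(\varepsilon)$ at all sites of the two segments. Their edges therefore have $\theta=O(\varepsilon)$.

Apply (9) to the two segments again, with this better estimate. Since $d(0,p)=(0,0)$ and $d(\Lambda,p)=(-\eta,0)$, we obtain

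$$b(p,0)\le O(p\varepsilon^2),\qquad a(\Lambda,0)\le-\eta/2+O(p\varepsilon^2).$$

In row 0 the inequality $a+b\ge0$ gives $-2b\le d_x\le2a$. Hence

$$d_x(\Lambda,0)-d_x(p,0)\le-\eta+O(p\varepsilon^2). \tag{12}$$

*Counting.* For $p\le i<\Lambda$, let $\Delta_i=d_y(i+1,0)-d_y(i,0)$. The horizontal distance between the two points is at least $\sqrt{1-\Delta_i^2}=1-\Delta_i^2/2-O(\varepsilon^4)$. By (12) and (3),

$$\sum_i\Delta_i^2\ge2\eta-O(p\varepsilon^2)\ge\big(\Lambda-O(p)\big)\varepsilon^2.$$

Let $F$ be the number of indices with $\Delta_i=0$. By (10), (11) and $\Lambda/p=p$,

$$\sum_i\Delta_i^2\le\big(\Lambda-F+O(p)\big)\varepsilon^2.$$

Thus $F=O(p)$. Among the points $q(p,0),\dots,q(\Lambda,0)$, only $O(p)$ consecutive pairs can have both points on the side. So at most $\Lambda/2+O(p)$ of these points lie on it. The rest of the cell has length $O(p)$. □

We can now prove the main result.

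**Theorem 1.** *For infinitely many $n$ there is a set of $n$ points in $U$, with minimum distance $m\ge(1-O(n^{-1/2}))m^*$, such that every rearrangement of depth $n^{1/27}$ has at most*

$$\big(1+O(n^{-1/26})\big)\,k(n)=\Big(\frac12+O(n^{-1/26})\Big)\frac1m$$

*points on each of the four sides of $U$.*

*Proof.* Scale $X$ by $m=1/S$, and let $n=|X|$. By Lemma 2 and (1), we have $1/U_n=S+O(1)$. This gives the bound on $m$, and also $k(n)=S/2+O(1)$.

Since $n\sim\frac2{\sqrt3}p^{26}$, we have $n^{1/27}<H$ for large $p$. A rearrangement of this depth, scaled back to $Q$, therefore satisfies (4).

By Lemma 5, the good cells of a side contain at most $M(\Lambda/2+O(p))$ points. By (8), the rest of the side has length $O(S/p)$ and consists of $O(M/p)$ segments. The total is at most $(\frac12+O(1/p))S$. □

Together with Lemma 1, this identifies the best constant for every fixed depth.

**Corollary 1.** *Fix $R\ge1$. The largest $c$ such that, as $m\to0$, every $m$-separated subset of $U$ has a rearrangement of depth $R$ with at least $(c-o(1))/m$ points on some side is $c=1/2$.*

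### 2.4. Optimal solutions in convex pentagons

If the container may vary, the restriction on the depth can be removed and the count becomes exact. In the next theorem, $m^*$ is the optimal distance for $n$ points in $K$.

**Theorem 2.** *Let $s\ge3$ be odd and $n=(s+1)(s+2)/2$. Arbitrarily close to the equilateral triangle of side $s$ there is a convex pentagon $K$, with a side $e$ between two right angles, such that every optimal $n$-point solution in $K$ has at most $\lfloor|e|/(2m^*)\rfloor+1$ points on $e$.*

*Proof.* Let $\mathcal T$ be the triangle with vertices $z(0,0),z(s,0),z(0,s)$. It contains $n$ lattice points. For small $\varepsilon>0$, set

$$\mu=\frac1{2s},\qquad \eta=s\Big(1-\sqrt{1-(1-\mu)^2\varepsilon^2}\Big),$$

$$K=\Big\{(x,y):\ \frac\eta2\le x\le s-\frac\eta2,\quad -\varepsilon\le y\le\sqrt3\min\{x,s-x\}\Big\}.$$

Let $e$ be the bottom side, of length $s-\eta$.

Keep the lattice points of $\mathcal T$ outside row 0. Replace row 0 by $s+1$ points with equally spaced abscissae from $\eta/2$ to $s-\eta/2$, and with heights alternately $-\varepsilon$ and $-\mu\varepsilon$. Consecutive points are at distance 1. Each has moved down by at least $\mu\varepsilon$ and sideways by $O(\varepsilon^2)$, so the set is 1-separated for small $\varepsilon$.

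Thus $m^*\ge1$, and Property 1 gives $m^*\to1$ as $\varepsilon\to0$. For small $\varepsilon$ we have $s-1<|e|/m^*<s$, so the claimed bound equals $(s+1)/2$.

Suppose that, along a sequence $\varepsilon\to0$, there are 1-separated $n$-point sets in $K$ with more than $(s+1)/2$ points on $e$. A subsequence converges to a 1-separated $n$-point set in $\mathcal T$. This set attains equality in Property 1, so it consists of the lattice points. Label the points by their limits. Only row 0 can meet $e$, so two consecutive points of that row lie on $e$.

Let $d$ be the displacement from the lattice, and let $\delta=\max\{\varepsilon,\max|d|\}$. Along a further subsequence, $d/\delta\to D$ and $\varepsilon/\delta\to\rho\in[0,1]$. The distance and container constraints give:

- (i) $v\cdot D$ is nondecreasing along every lattice line of direction $v$;
- (ii) on the two upper sides of $\mathcal T$, the outward normal component of $D$ is nonpositive;
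- (iii) $D_y\ge-\rho$ in row 0, and $D_x(0,0)\ge0\ge D_x(s,0)$.

By (i) and (iii), $D_x=0$ in row 0.

The outer normals of the upper sides are $\nu=(h,\frac12)$ and $\nu'=(-h,\frac12)$. Since $u'$ is a nonnegative combination of them, $u'\cdot D\le0$ at the apex. By (i), this holds along the whole right side. As $u=\frac12u'+h\nu$, we get $u\cdot D\le0$ on that side, and then everywhere by (i). Symmetrically, $u'\cdot D\le0$ everywhere. In particular $D_y\le0$.

If $\rho=0$, then $D$ vanishes in row 0, and (i) forces $D=0$ everywhere. This is impossible, because in that case $\max|D|=1$. So $\rho>0$, and the heights $y_i$ of row 0 satisfy $y_i/\varepsilon\to w_i\in[-1,0]$.

The width of $K$ requires

$$\sum_{i=0}^{s-1}\sqrt{1-(y_{i+1}-y_i)^2}\le s\sqrt{1-(1-\mu)^2\varepsilon^2}.$$

In the limit, $\sum(w_{i+1}-w_i)^2\ge s(1-\mu)^2>s-1$. But each of these $s$ terms is at most 1, and one of them vanishes. This is a contradiction. □

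## 3. The instance with 18 points

The formulation of [3] also restricts the positions of the fixed points. If $y_1<\dots<y_{k(n)}$ are their heights on the left side, its constraints (39)–(40) or (42), together with (46)–(47), imply

$$y_1\le U_n,\qquad y_{k(n)}\ge1-U_n,\qquad y_i-y_{i-1}\le2U_n\quad(2\le i\le k(n)). \tag{13}$$

The property of Locatelli and Raber bounds the gap between points that are consecutive on the side. The $k(n)$ selected points need not be consecutive, and it can happen that no selection satisfies (13).

Peikert, Würtz, Monagan and de Groot [12] proved, with computer assistance, that for $n=18$ we have $m^*=\sqrt{13}/12$, and that the optimal solution is, up to the symmetries of the square,

$$X_{18}=\big\{(i/4,\ j/6):\ 0\le i\le4,\ \ 0\le j\le6,\ \ i+j\text{ even}\big\}.$$

**Proposition 1.** *No image of $X_{18}$ under a symmetry of the square satisfies (13), however its points are labeled. By the uniqueness result of [12], the optimal value of the formulation of [3] for $n=18$ is therefore strictly smaller than $(m^*)^2$.*

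*Proof.* We have $U_{18}=0.3260\ldots<1/3$ and $k(18)=2$. Thus (13) requires two points on the left side with $y_1<1/3$, $y_2>2/3$ and $y_2-y_1<2/3$.

In any image of $X_{18}$, the heights on that side are $\{0,\frac13,\frac23,1\}$ or $\{0,\frac12,1\}$. The first two conditions force $y_1=0$ and $y_2=1$, which violates the third. Finally, the constraints of the formulation are closed and its coordinates are bounded, so its maximum is attained. □

This agrees with Table 1 of [3], where the original formulation reaches the distance $0.3005$ for $n=18$ and the tightened one reaches only $0.2987$.

## 4. Conclusion

Exchanges within distance $m$ of a side put more than $1/(2m)$ points on it. We have shown that exchanges within $n^{1/27}m$ of the boundary guarantee asymptotically no more, even for nearly optimal solutions in the square. We made no attempt to optimize the exponent. For sides of convex polygons with no obtuse adjacent angle, the bound is exactly tight for optimal solutions.

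A larger constant for PPS is not excluded, but its proof must use more than near-optimality and rearrangements of this boundary layer. It would be interesting to know whether Theorem 1 extends to every layer of width $o(1)$.

On the computational side, the example with 18 points shows that bounds obtained under (13) need not be upper bounds for PPS. These constraints should not be used as they stand in proofs of optimality.

## References

[1] P. G. Szabó, M. C. Markót, T. Csendes, E. Specht, L. G. Casado, I. García, New Approaches to Circle Packing in a Square, Springer, New York, 2007.

[2] M. Locatelli, U. Raber, Packing equal circles in a square: a deterministic global optimization approach, Discrete Applied Mathematics 122 (2002) 139–166.

[3] A. Costa, Valid constraints for the Point Packing in a Square problem, Discrete Applied Mathematics 161 (2013) 2901–2909.

[4] A. Khajavirad, The circle packing problem: a theoretical comparison of various convexification techniques, arXiv:2404.03091 (2024).

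[5] C. Hojny, L. Liberti, A computational comparison of handling distance constraints in MINLP, arXiv:2605.02305 (2026).

[6] J. Molnár, Packing of congruent spheres in a strip, Acta Mathematica Academiae Scientiarum Hungaricae 31 (1978) 173–183.

[7] Z. Füredi, The densest packing of equal circles into a parallel strip, Discrete & Computational Geometry 6 (1991) 95–106.

[8] J. H. Folkman, R. L. Graham, A packing inequality for compact convex subsets of the plane, Canadian Mathematical Bulletin 12 (1969) 745–752.

[9] R. Connelly, Rigid circle and sphere packings. Part I: Finite packings, Structural Topology 14 (1988) 43–60.

[10] N. Oler, An inequality in the geometry of numbers, Acta Mathematica 105 (1961) 19–48.

[11] H. Groemer, Über die Einlagerung von Kreisen in einen konvexen Bereich, Mathematische Zeitschrift 73 (1960) 285–294.

[12] R. Peikert, D. Würtz, M. Monagan, C. de Groot, Packing circles in a square: a review and new results, in: P. Kall (Ed.), System Modelling and Optimization, Springer, Berlin, 1992, pp. 45–54.
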